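# A Stochastic Stackelberg Model with Sequential Leaders: A Sharp Threshold of Gaussian Demand News for the Competitive Limit

Claude

*Autonomous unpublished manuscript*

We study a stochastic multiple-leader Stackelberg model in which leaders commit their supply at $M$ successive dates. After each date, a public normal shock with standard deviation $\tau$ shifts demand. Suppose that at each date some leader has marginal cost at most $c$ on a fixed range of supply, that the price after the followers react is nonnegative, monotone, and of at most linear growth, and that $M\tau^2$ is bounded. We show that if $\tau M^2/\sqrt{\log M}\to\infty$, then the expected markup over $c$ is asymptotically at most zero in every Markov equilibrium. Demand need not be concave or even continuous. The threshold is sharp in the worst case: if $\tau M^2/\sqrt{\log M}$ stays bounded, there are demand functions, depending on $M$, for which identical leaders keep a positive markup. We also settle the case without news, for one leader per date, a common constant marginal cost, and an unbounded analytic residual demand. There the competitive limit holds at every market size if and only if all derivatives of residual demand at marginal cost are nonpositive. Finally, we apply both results to a linear market with a normal intercept.

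*Subject classifications:* noncooperative games; Stackelberg game; demand uncertainty; competitive limit.

## 1. Introduction

Consider a market for one product in which entrants (leaders) build capacity before demand is known, while incumbents (followers) wait and then compete à la Cournot. DeMiguel and Xu (2009) analyze such a market when all leaders commit at the same time. Two themes run through their paper. One is that demand uncertainty regularizes the leaders' game. The other, which they explore numerically, is that additional leaders drive the price down.

Entrants seldom commit at the same time. We let them commit at $M$ dates and let news about demand arrive in between. Each leader must then anticipate the later leaders as well as the followers. Every date costs one derivative of the demand function, and concavity need not survive the backward induction. We ask whether the price nevertheless approaches marginal cost as $M$ grows, and how much uncertainty this takes.

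Our model draws on three lines of work. The first is the two-stage theory of Sherali (1984), De Wolf and Smeers (1997), and DeMiguel and Xu (2009). Its multiple-leader results rest on convexity of the followers' aggregate reaction.

The second concerns deterministic hierarchies. Boyer and Moreaux (1986) and Anderson and Engers (1992) obtain the competitive limit for linear and other parametric demands, and Badev et al. (2026) give rates for linear and quadratic costs. Robson (1990) obtains efficiency in a different limit, where the scale of each firm shrinks relative to demand. The closest work is by Hinnosaar (2021, 2024). He solves hierarchies with nonlinear demand by inverting best responses and obtains competitive limits with rates. His regularity assumptions make first-order conditions sufficient at every stage.

The third line shows that noise makes small players negligible in dynamic games; see Green (1980), Levine and Pesendorfer (1995), Fudenberg et al. (1998), and Al-Najjar and Smorodinsky (2000). We owe to it the idea that noise disables threats. Our leaders are not assumed to be small, however, and our argument is different.

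We make three contributions. First, we prove a competitive limit that needs no concavity or smoothness of demand and no symmetry of costs (Theorem 3.2). It applies to Markov equilibria when each date has a leader with low marginal cost and the price is nonnegative, monotone, and of at most linear growth. Normal news suffices if its total variance is bounded and much larger than $(\log M)/M^3$.

Second, we show that this order is exact in the worst case over demand functions (Theorem 4.1 and Corollary 4.3). For identical leaders and markups normalized to be at most one, the worst-case markup tends to zero exactly when $\tau M^2/\sqrt{\log M}\to\infty$. It tends to one exactly when this ratio tends to zero.

Third, we characterize the unbounded analytic residual demands for which identical leaders, moving one at a time with constant marginal cost, become competitive at every market size without news (Theorem 5.1). The condition is very restrictive. It fails in the linear model with nonnegative prices and a normal intercept, whatever the followers' convex costs. In that model, the limit of a large market depends on when the uncertainty is resolved (Theorem 6.1).

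Section 2 sets up the model. Sections 3 and 4 prove convergence and sharpness. Section 5 treats the market without news, §6 gives the application, and §7 concludes.

## 2. The Model and Some Preliminary Results

### 2.1. The Model

At each of the dates $1,\dots,M$, finitely many leaders simultaneously choose nonnegative supplies. Each leader moves once. After date $i$, a public shock $\tau Z_i$ shifts demand horizontally, where the $Z_i$ are independent standard normal variables. Let $\xi=\tau\sum_i Z_i$, and let $X$ be the aggregate leader supply.

The followers then observe $X$, $\xi$, and any remaining independent shock, and reach a Nash-Cournot equilibrium. Their game depends on $X$ and $\xi$ only through $\xi-X$, and we assume that their equilibrium does too. We can therefore write the expected price, given $X$ and $\xi$, as $c+P$, where
$$P=f(s+\xi-X).$$
Here $c\ge0$ is a reference marginal cost. The *market size* $s$ is the leader supply at which the markup $P$ changes sign when $\xi=0$. The followers enter only through $f$, which we derive for a linear market in §6.

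The *slack* at any time is $s$, plus the news so far, minus the supply so far. We measure market power by
$$\mu_M=\mathbb E[P],\qquad \Pi_M=\mathbb E[XP].$$

**DEFINITION 2.1.** A *Markov equilibrium* is a subgame-perfect equilibrium in which each leader's supply, pure or mixed, is a Borel function of the current slack. The *base game* has one leader per date, with cost $cx$ for every supply $x\ge0$.

In the base game, $\Pi_M$ is the leaders' total expected profit. Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$, and $y_+=\max(y,0)$.

### 2.2. Assumptions and Preliminary Results

**ASSUMPTION 2.2.** *The function $f$ is nondecreasing and right-continuous, with $-c\le f(y)\le0$ for $y<0$ and $0\le f(y)\le1+y$ for $y\ge0$.*

The lower bound says that prices are nonnegative. If $f$ grows at most linearly, the upper bound is a choice of monetary unit.

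**ASSUMPTION 2.3.** *There is $k>0$ such that at each date some leader can supply any amount in $[0,k]$, and its cost satisfies $C(x')-C(x)\le c(x'-x)$ for $0\le x\le x'\le k$.*

The costs of the other leaders are unrestricted. When $\tau=0$, we use the following condition in place of Assumption 2.2.

**ASSUMPTION 2.4.** *The function $f$ is nondecreasing and restricts to a homeomorphism of $[0,\infty)$. Near zero, the inverse $S$ of this restriction equals a convergent power series $\hat S(m)=\sum_{i\ge1}A_im^i$.*

The leaders' residual demand at expected price $c+m$ is then $s-S(m)$.

We solve the base game by the recursion $w_0=f$,
$$g_t(z)=\mathbb E\,w_t(z+\tau Z),\qquad V_{t+1}(y)=\max_{z\le y}\,(y-z)g_t(z),\qquad w_{t+1}(y)=g_t(z_{t+1}(y)),\tag{1}$$
where $z_{t+1}(y)$ is the largest maximizer.

**PROPOSITION 2.5.** *Let $\tau>0$ and Assumption 2.2 hold, or let $\tau=0$, $s>0$, and Assumption 2.4 hold.*

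*(i) For $t\ge1$, $w_t$ is nondecreasing, $w_t\le g_{t-1}$, and $V_t(y)=\int_{-\infty}^y(w_t)_+$. Where $V_t>0$, $w_t$ is right-continuous and the maximizers in (1) are nondecreasing in $y$.*

*(ii) Supplying $y-z_t(y)$ when $t$ dates remain is a Markov equilibrium of the base game. In every pure subgame-perfect equilibrium, $w_M(s-)\le\mu_M\le w_M(s)$ and the first leader earns $V_M(s)$.*

**PROOF.** (i) By induction, $g_t$ is nondecreasing and is right-continuous where it is positive. Also $g_t(z)\le\mathbb Ef(z+\tau\sqrt{t+1}\,Z)$, so $(g_t)_+$ decays at least exponentially at $-\infty$. Hence the maximum is attained, and $V_{t+1}(y)=\sup_z(y-z)_+g_t(z)_+$ is convex and vanishes at $-\infty$.

Where $V_{t+1}=0$, we have $w_{t+1}=g_t\le0$. Where $V_{t+1}>0$, each maximizer $z$ gives a supporting line of slope $g_t(z)$, and $z$ is the first point at which $g_t$ reaches that value. Thus maximizers are nondecreasing in $y$. Their limit from the right is the largest maximizer, so $w_{t+1}$ is the right derivative of $V_{t+1}$.

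(ii) The first claim is backward induction. For the second, suppose that after every history with $t$ dates left and slack $y$, the expected markup lies in $[w_t(y-),w_t(y)]$. When $\tau=0$, we claim this only for $y>0$.

If $\tau>0$, the jumps of $w_t$ are reached with probability zero. The preceding leader therefore faces exactly the problem in (1).

If $\tau=0$, that leader can secure $(y-z)w_t(z-)$ for every $z\in(0,y)$, and the supremum of these amounts is $V_{t+1}(y)>0$. It earns at most $(y-z)w_t(z)_+$ by leaving slack $z$. So it again chooses a maximizer and obtains the markup $g_t(z)$.

In both cases, the proof of (i) places this markup in $[w_{t+1}(y-),w_{t+1}(y)]$. $\square$

The proof of (i) also applies to the initial function $2^{\lfloor y\rfloor}$, which we use in §4.

## 3. Convergence to Marginal Cost

We first give the intuition. A high price can persist if each leader stops just short of a point beyond which later leaders would flood the market. With news, a leader supplying $x$ trades this risk against extra volume. It accepts an expected relative price loss of about $\tau/(x\sqrt{2\log M})$. A typical leader supplies no more than about $s/M$, so the losses add up to roughly $\kappa_M/s$, where
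$$\kappa_M:=\frac{\tau M^2}{\sqrt{2\log M}}.$$
The next lemma makes this trade-off rigorous for arbitrary demand, by passing an exponential upper bound from each date to the one before it.

In this section, $w_t(y)$ denotes the expected markup in a given Markov equilibrium when $t$ dates remain and the slack is $y$.

**LEMMA 3.1.** *Let $\tau>0$ and Assumption 2.3 hold. Suppose that $-\ell\le f(y)\le e^{\theta y}$ for all $y$, where $\ell\ge0$ and $\theta>0$. Put $\eta=\theta\tau$. Let $\delta>0$, $a>0$, and $\lambda\in(0,1)$ satisfy*
$$\lambda\le\theta k,\qquad \Big(1+\frac\ell\delta\Big)e^{-a^2/2}\le\lambda,\qquad \lambda+\frac{\eta+\lambda}{a}\le2\sqrt{\frac{\eta(1-\lambda)}{a}}.\tag{2}$$
*Then, for all $y$ and all $t\le M$,*
$$w_t(y)\le\delta+\exp\{\theta y-t(\lambda-\eta^2/2)\}.\tag{3}$$

**PROOF.** The bound holds for $t=0$. Assume $w_t(y)\le\delta+Be^{\theta y}$ for all $y$. Fix the slack $y$ at the preceding date, and consider the leader given by Assumption 2.3. Let $X_-\ge0$ be the total supply, possibly random, of its rivals at that date. Define
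$$\hat w(z)=\mathbb E\,w_t(z-X_-),\qquad g(z)=\mathbb E\,\hat w(z+\tau Z).$$
Then $-\ell\le\hat w(z)\le\delta+Be^{\theta z}$, and the leader maximizes $x(c+g(y-x))-C(x)$.

Fix an optimal $x$, and put
$$z=y-x,\qquad u(\cdot)=\delta+Be^{\theta\,\cdot}-\hat w(\cdot)\ge0,\qquad D=Be^{\theta z+\eta^2/2},\qquad r=\frac{\mathbb E\,u(z+\tau Z)}{\delta+D}.$$
Then
$$g(z)=(\delta+D)(1-r)\le\delta+De^{-r}=\delta+Be^{\eta^2/2}e^{\theta y}e^{-(r+\theta x)}.$$
It suffices to show $r+\theta x\ge\lambda$, because averaging over the leader's optimal choices then gives (3) for $t+1$. We may assume $r<\lambda$ and $\theta x<\lambda$. In particular $x<k$.

*Step 1. An upper bound on $g'$.* Differentiating the normal density gives
$$\tau g'(z)=\eta D-\mathbb E[u(z+\tau Z)Z].$$
We have $-Z\le a+(-Z-a)_+$ and $\mathbb E(-Z-a)_+\le e^{-a^2/2}$. On the event $Z<-a$,
$$u(z+\tau Z)\le\delta+D+\ell\le(\delta+D)(1+\ell/\delta).$$
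By the second inequality in (2),
$$\tau g'(z)\le(\delta+D)(\eta+ar+\lambda).$$

*Step 2. A lower bound on $x$.* Because $x<k$, the leader could supply slightly more at marginal cost at most $c$. Optimality gives $g(z)\le xg'(z)$. Hence
$$\theta x\ge\frac{\eta(1-\lambda)}{\eta+ar+\lambda}.$$
With $r'=r+(\eta+\lambda)/a$, we obtain
$$r+\theta x\ \ge\ r'+\frac{\eta(1-\lambda)}{ar'}-\frac{\eta+\lambda}{a}\ \ge\ 2\sqrt{\frac{\eta(1-\lambda)}{a}}-\frac{\eta+\lambda}{a}\ \ge\ \lambda.\qquad\square$$

**THEOREM 3.2.** *Fix $c$ and $k$. For each $M$, take any Markov equilibrium of any game with $\tau>0$ that satisfies Assumptions 2.2 and 2.3. All other data may depend on $M$.*

*(i) If $s$ and $M\tau^2$ are bounded above and $\kappa_M\to\infty$, then $\limsup\mu_M\le0$ and $\limsup\Pi_M\le0$.*

*(ii) If $s>0$ is fixed, $f\le1$, and $\kappa_M\to\kappa<\infty$, then $\limsup\mu_M\le e^{-\kappa/s}$.*

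*(iii) If $0\le f\le1$ and $k\ge2\tau$, then $\mu_M\le\exp\{-(M-s/\tau)/5\}$.*

**PROOF.** (i) Let $M\tau^2\le\bar v$. Fix $\delta\in(0,1)$, and choose $K\ge1$ with $e^{\bar v/2-K\delta}\le\delta$. Take
$$\ell=c,\qquad\theta=1,\qquad\lambda=K/M,\qquad a=\sqrt{2\log((1+c/\delta)M)}.$$
Because $\tau\to0$ and $M\sqrt{\tau/a}\to\infty$, condition (2) holds for large $M$. Lemma 3.1 gives
$$w_t(y)\le\delta(1+e^y)\quad\text{for }\delta M\le t\le M.\tag{4}$$
Taking $t=M$ and letting $\delta\downarrow0$ proves the claim about $\mu_M$.

Now let $t=\lceil\delta M\rceil$. Write $\xi=\xi'+\xi''$, where $\xi''$ is the sum of the last $t$ shocks. Let $z=s+\xi-X$ be the final slack, so that $zP\ge0$. We claim that
$$XP\le(s+\xi')_+P+|\xi''|\,|P|.$$
If $s+\xi'\ge0$, this follows by expanding $X$. If $s+\xi'<0$, then either $P\le0$, or $z\ge0$ and $X\le\xi''$. The claim holds in both cases.

When $t$ dates remain, the slack is at most $s+\xi'$. Conditioning on that history and using (4), we get
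$$\Pi_M\le\delta\,\mathbb E\big[(s+\xi')_+(1+e^{s+\xi'})\big]+\tau\sqrt t\,\big(\mathbb E P^2\big)^{1/2}.$$
Because $|P|\le c+1+(s+\xi)_+$, both expectations are bounded uniformly in $M$ and $\delta$. Thus $\limsup\Pi_M\le O(\sqrt\delta)$, and $\delta$ is arbitrary.

(ii) We may assume $\kappa>0$. Fix $\delta\in(0,1)$, and take
$$\ell=c,\qquad\theta=\frac\kappa{s^2},\qquad a=1+\sqrt{2\log M},\qquad\lambda=\frac{2(1-\delta)\kappa}{sM}.$$
Then $e^{-a^2/2}=o(1/M)$ and $\sqrt{\eta/a}\sim\kappa/(sM)$, so (2) holds for large $M$. Also $M\eta^2\to0$. By (3), $\limsup\mu_M\le\delta+e^{-(1-2\delta)\kappa/s}$. Let $\delta\downarrow0$.

(iii) Take $\ell=0$, $\eta=1/5$, $\lambda=1/4$, and $a=2$. These satisfy (2), and $\lambda-\eta^2/2>1/5$. Let $\delta\downarrow0$ in (3). $\square$

Part (iii) covers markets whose price is bounded and never falls below $c$. There $\tau\ge2s/M$ gives $\mu_M\le e^{-M/10}$. News of vanishing total variance thus extends the geometric convergence of the deterministic linear model to every such demand function.

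## 4. Sharpness of the Threshold

In this section, we show that the condition $\kappa_M\to\infty$ cannot be weakened.

**THEOREM 4.1.** *Fix $s>0$, and let $\tau>0$ depend on $M$ with $\kappa_M\to\kappa<\infty$. There are functions $f_M$ satisfying Assumption 2.2, with $0\le f_M\le1$, such that in any pure subgame-perfect equilibria of the base games,*
$$\liminf\mu_M\ge e^{-27\kappa/s},\qquad\liminf\Pi_M\ge\frac s9\,e^{-27\kappa/s}.$$

We use the staircase $F(y)=2^{\lfloor y\rfloor}$. Without news, one step of (1) shifts $F$ to the right by one unit. We first show that small news erodes the staircase only slowly. We then cut the staircase off at both ends.

For small $\nu>0$, put $a=\sqrt{2\log(1/\nu)}$ and $\epsilon=3\nu/a$. Call a nondecreasing function $W$ a *$(\sigma,b)$-staircase* if $W(y+1)=2W(y)$ for all $y$, and $b\le W\le(1+\epsilon)b$ on $(\sigma,\sigma+1)$, where $b>0$.

**LEMMA 4.2.** *For all sufficiently small $\nu$, one step of (1) with $\tau=\nu$ maps each $(\sigma,b)$-staircase to a $(\sigma',b')$-staircase with*
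$$\sigma'=\sigma+1+o(1),\qquad1-\epsilon\le b'/b\le1+o(1).$$
*For $y\in(\sigma',\sigma'+1)$, every maximizer is $\sigma+o(1)$. The error terms are uniform over staircases as $\nu\to0$.*

**PROOF.** Normalize $\sigma=0$ and $b=1$. Then $F\le W\le(1+\epsilon)F$ almost everywhere. Let $G(z)=\mathbb E\,W(z+\nu Z)$.

*Step 1. The position of the new steps.* For small $\nu$, we have $G(z)\le2^{z+1}$. As $\nu\to0$, $G(j+\sqrt\nu)\to2^j$ for each integer $j$, and $\limsup G(z_\nu)\le F(z)$ whenever $z_\nu\to z$. Hence, uniformly for bounded $y$, the maximum of $(y-z)G(z)$ tends to $\max_{j\in\mathbb Z}(y-j)2^j$, and limits of maximizers are maximizing integers.

The maximizing integer is $-1$ for $y\in[1/2,1)$ and $0$ for $y\in(1,3/2]$, with a tie between the two at $y=1$. Because maximizers are monotone, they switch from near $-1$ to near $0$ at a single point $\sigma'=1+o(1)$. The identity $G(z+1)=2G(z)$ shifts maximizers by one when $y$ increases by one. So the new function has the required periodicity. For $y\in(\sigma',\sigma'+1)$, every maximizer satisfies $z=o(1)$, and the maximum is $y+o(1)$. Hence $G(z)=1+o(1)$.

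*Step 2. The height of the new steps.* For $|z|\le1/4$, write
$$G(z)=\tfrac12\big(1+\Phi(z/\nu)\big)+h(z).$$
Here $h$ is the normal smoothing of a function that is at most $\epsilon$ in absolute value almost everywhere on $(-1,1)$ and grows at most exponentially. So $h=o(1)$ and $|h'|\le4/a$.

At the maximizers from Step 1, $G'(z)=G(z)/(y-z)$ lies in $[1/2-o(1),1+o(1)]$. With $u=z/\nu$, this gives $\nu/2\le\varphi(u)\le3\nu$. Also $u>0$, because $G(z)=1+o(1)$. Therefore
$$u=a+O(1/a),\qquad1-\Phi(u)\le\varphi(u)/u\le4\nu/a.$$
Because $W\ge F$ almost everywhere,
$$G(z)\ge\tfrac12(1+\Phi(u))-\mathbb P(\nu Z<-3/4)\ge1-\epsilon.$$
Any two of these maximizers differ by $O(\nu/a)$. So their values of $G$ differ by at most $2\nu/a+O(\nu/a^2)\le\epsilon(1-\epsilon)$. Let $b'$ be the infimum of these values. $\square$

**PROOF OF THEOREM 4.1.** Measure quantities in units of $s/(9M)$. The news then has standard deviation
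$$\nu=9M\tau/s=O(\sqrt{\log M}/M).$$
Translate the slack so that zero slack is at $-7M-1$ and the initial slack is $2M-1$. Define
$$f_M(y)=\begin{cases}0,&y<-7M-1,\\ 2^{-7M},&-7M-1\le y<-7M,\\ \min(F(y),1),&y\ge-7M.\end{cases}$$

Let $(w_t,g_t,V_t)$ be generated by (1) from $f_M$, and let $(W_t,G_t,U_t)$ be generated from $F$. Define $V_0$ and $U_0$ as the integrals of $f_M$ and $F$ from $-\infty$. They agree on $[-7M,1]$, because $\int_{-\infty}^{-7M}F=2^{-7M}$. Below, $M$ is large and all $o(1)$ terms are uniform in $t\le M$.

By Lemma 4.2, $W_t$ is a $(\sigma_t,b_t)$-staircase with $\sigma_0=0$, $b_0=1$, $\sigma_{t+1}-\sigma_t=1+o(1)$, and $b_{t+1}/b_t=1+o(1)$. Because $a\ge(1-o(1))\sqrt{2\log M}$,
$$b_t\ge(1-3\nu/a)^M\ge e^{-27\kappa/s}-o(1).\tag{5}$$
Put
$$\beta=\tfrac12e^{-27\kappa/s},\qquad L=2+\frac4\beta,\qquad\gamma=\frac1{16(L+2)},\qquad E_t=\Big(\frac{20M}\nu\Big)^te^{-1/(40\nu^2)}.$$
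Since $M\le\nu^{-3/2}$, we have $E_M/\nu=o(2^{-10M})$. We prove the following by induction on $t\le M$.

(a) $|V_t-U_t|\le E_t$ on $I_t:=[-7M+7t,\ \sigma_t+1/2]$.

(b) $w_t\le(1+\gamma)b_t$ on $(-\infty,\ \sigma_t+L]$.

Both hold for $t=0$. Assume them for some $t<M$, and let $J_t=[-7M+7t+1/4,\ \sigma_t+1/4]$.

*Step 1. The functions $g_t$ and $G_t$ nearly agree on $J_t$.* We have
$$\int_{-\infty}^zg_t=\mathbb E\,V_t(z+\nu Z),\qquad g_t(z)=\nu^{-1}\mathbb E[V_t(z+\nu Z)Z],$$
and likewise for $G_t$ and $U_t$. Because $M\nu^2\to0$, Proposition 2.5(i) gives $0\le V_t(y),U_t(y)\le3\cdot2^y$.

For $z\in J_t$, split each expectation at $|Z|=1/(4\nu)$. The inner part is controlled by (a). The outer part is $O(2^{2M}e^{-1/(32\nu^2)})$, which is at most $E_t$. Thus, on $J_t$,
$$|g_t-G_t|\le2E_t/\nu,\qquad\Big|\int_{-\infty}^z(g_t-G_t)\Big|\le2E_t.\tag{6}$$
Because $G_t\ge2^{-10M}$ on $J_t$, we also have $g_t=(1+o(1))G_t$ there.

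*Step 2. For $y\in I_{t+1}$, neither problem has a maximizer below $J_t$.* Let $y_0=-7M+7t+1$ and $u=y-y_0\ge6$. Let $h$ be either $g_t$ or $G_t$. Periodicity gives $\int_{-\infty}^{y_0}G_t\le2G_t(y_0)$. For $z\le y_0$, monotonicity and (6) give
$$(y-z)h(z)\le u\,h(y_0)+\int_{-\infty}^{y_0}h\le(1+o(1))(u+2)G_t(y_0).$$
The choice $z=y-2$ lies in $J_t$ and earns at least $(1-o(1))2^{\lfloor u\rfloor-1}G_t(y_0)$. This is larger, because $2^{\lfloor u\rfloor-1}\ge3(u+2)$ for $u\ge6$.

*Step 3. Neither problem has a maximizer above $J_t$.* For $G_t$ and $y\in I_{t+1}$, this follows from Lemma 4.2 and the monotonicity of maximizers. For $g_t$, we prove it for all $y\le\sigma_{t+1}+L$. Compare any $z\in(\sigma_t+1/4,\,y]$ with $z_0=\sigma_t+1/8$, where $g_t(z_0)=(1+o(1))b_t$.

If $z\le\sigma_t+L-1$, then (b) and $w_t\le1$ give $g_t(z)\le(1+\gamma+o(1))b_t$. Also $y-z\le(1-2\gamma)(y-z_0)$. So $z_0$ earns more.

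If $z>\sigma_t+L-1$, then $z$ earns at most $y-z<3$. The choice $z_0$ earns at least $(1-o(1))(L-2)\beta>3$.

*Step 4. Closing the induction.* For $y\in I_{t+1}$, both maxima are attained in $J_t$, where $y-z\le10M$. So (6) gives (a) for $t+1$. For $y\le\sigma_{t+1}+L$, Step 3 gives
$$w_{t+1}(y)\le g_t(\sigma_t+1/4)=(1+o(1))b_t\le(1+\gamma)b_{t+1},$$
which is (b).

Finally, (a) at $t=M$ yields
$$w_M(\sigma_M+\tfrac12)\ge2\big(V_M(\sigma_M+\tfrac12)-V_M(\sigma_M)\big)\ge b_M-4E_M.$$
The initial slack exceeds $\sigma_M+1/2$ by $(1+o(1))M$. Proposition 2.5 and (5) give the bound on $\mu_M$. They also show that the first leader earns at least $(1-o(1))Mb_M$ in the rescaled units. The other leaders can guarantee zero, and the bound on $\Pi_M$ follows. $\square$

**COROLLARY 4.3.** *Fix $s>0$ and $c$, and let $\tau>0$ with $M\tau^2$ bounded. Let $\bar\mu_M$ be the supremum of the markup $w_M(s)$ in the base game over all $f\le1$ that satisfy Assumption 2.2. Then*
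$$\bar\mu_M\to0\iff\kappa_M\to\infty,\qquad\qquad\bar\mu_M\to1\iff\kappa_M\to0.$$

**PROOF.** We have $0\le\bar\mu_M\le1$. Apply Theorems 3.2 and 4.1 along subsequences on which $\kappa_M$ converges in $[0,\infty]$. $\square$

## 5. The Market Without News

The demand functions of §4 are discontinuous and change with $M$. We now show that when $\tau=0$, the competitive limit is exceptional even for a fixed analytic demand. This case has the information structure of DeMiguel and Xu, in which no leader learns anything about demand.

Consider the base game under Assumption 2.4. The markup $w_t(s)$ is nonincreasing in $t$ and nondecreasing in $s$. So exactly one of the following holds for pure subgame-perfect equilibria.

(C) For every $s>0$, $\mu_M\to0$.

(N) There are $s^*,m^*>0$ such that $\mu_M\ge m^*$ for every $s>s^*$, every $M$, and every equilibrium.

**THEOREM 5.1.** *Consider the base game with $\tau=0$ under Assumption 2.4.*

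*(i) If (C) holds, then $A_i\ge0$ for all $i$, and $S(m)\ge\sum_iA_im^i$ for all $m\ge0$.*

*(ii) If $S$ is real analytic on $[0,\infty)$, then (C) holds if and only if $A_i\ge0$ for all $i$.*

*(iii) If $S(m)=O(m)$ as $m\to\infty$ and $\hat S$ is not linear, then (N) holds.*

We work with inverse functions. Let
$$S_t(m)=\min\{y\ge0:w_t(y)\ge m\},\qquad H_t(m)=mS_t(m).$$
The function $H_t$ is lower semicontinuous, and it is superlinear because $S_t\ge S$. By (1), $V_{t+1}(y)=\sup_{m\ge0}(ym-H_t(m))$. By conjugate duality,
$$S_{t+1}\text{ is the left derivative of the convex envelope of }H_t.\tag{7}$$
Without the envelope, (7) is Hinnosaar's inverted best-response recursion, written in terms of prices. Taking the envelope is the ironing of Myerson (1981). The recursion without ironing, started from $\hat S$, gives
$$\hat S_t(m)=\sum_iA_i(i+1)^tm^i.$$
We show that once ironing enters a suitable interval $[0,\rho]$, it spreads toward zero fast enough to keep $S_t(\rho)$ bounded.

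**LEMMA 5.2.** *There is $\rho>0$, smaller than the radius of convergence and with $S=\hat S$ on $[0,\rho]$, such that the following hold whenever $\hat S_t$ is nondecreasing on $[0,r]$ and $0<r\le\rho$.*

*(i) For some $\bar m\in(0,r]$, $\hat S_{t+1}$ is strictly increasing on $[0,\bar m]$ and nonincreasing on $[\bar m,r]$.*

*(ii) If some $A_i$ is negative, then $r\le K\lambda^t$ for constants $K$ and $\lambda<1$.*

**PROOF.** If all $A_i\ge0$, take any small $\rho$ and $\bar m=r$. Otherwise, let $n$ be the first index with $A_n<0$. The first nonzero coefficient is positive, so there is a largest $j<n$ with $A_j>0$. Put
$$\lambda=\Big(\frac{j+1}{n+1}\Big)^{1/(n-j)},\qquad q_i=\frac{(i+1)\lambda^i}{(j+1)\lambda^j}.$$
Then $q_j=q_n=1$. Because $\log q_i$ is strictly concave in $i$, we have $q_i<1$ for $i<j$ and for $i>n$. The derivative $\hat S_t'(\lambda^tu)$ is a positive multiple of
$$h_t(u)=\sum_{i<j}iA_iq_i^tu^{i-j}+\big(jA_j+nA_nu^{n-j}\big)+\sum_{i>n}iA_iq_i^tu^{i-j}.$$

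Choose $u_1>0$ at which the middle term is negative. The first sum is nonincreasing in $u$ and tends to zero pointwise as $t\to\infty$. The $|A_i|$ grow at most geometrically, and the $q_i$ decay geometrically. So for large $t$ the last sum converges on $[0,u_1/\lambda]$. By dominated convergence it tends to zero there, and its derivative is $o(1)\,u^{n-j-1}$ uniformly.

Hence there is $t_0$ such that, for $t\ge t_0$, $h_t$ is strictly decreasing on $(0,u_1/\lambda]$ and $h_t(u_1)<0$. For these $t$, the hypothesis forces $r<\lambda^tu_1=\lambda^{t+1}(u_1/\lambda)$. This gives (ii). It also shows that $\hat S_{t+1}'$, which is positive near zero, changes sign at most once on $(0,r]$. This gives (i).

To cover $t<t_0$, choose $\rho$ so that $\hat S_t'>0$ on $(0,\rho]$ for all $t\le t_0$, and enlarge $K$. $\square$

**LEMMA 5.3.** *There are numbers $\rho=r_0\ge r_1\ge\dots>0$ with $S_t(m)=\hat S_t(\min(m,r_t))$ on $[0,\rho]$. The values $s_t:=S_t(\rho)=\hat S_t(r_t)$ satisfy*
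$$r_{t+1}\hat S_t(r_{t+1})+(\rho-r_{t+1})s_{t+1}\le\rho s_t.\tag{8}$$

**PROOF.** Assume the formula for $S_t$. The slope of $H_t$ is $\hat S_{t+1}$ on $(0,r_t)$ and $s_t$ on $(r_t,\rho)$. Moreover, $\hat S_{t+1}(r_t)=s_t+r_t\hat S_t'(r_t)\ge s_t$. By Lemma 5.2, $H_t$ is therefore strictly convex on $[0,\bar m]$ and concave on $[\bar m,\rho]$, for some $\bar m\in(0,r_t]$.

For $m\in[0,\bar m]$, let $T_m$ be the line through $(m,H_t(m))$ with slope $\hat S_{t+1}(m)$. It lies below $H_t$ on $[0,\bar m]$. Let $r$ be the largest such $m$ for which $T_m\le H_t$ on all of $[0,\infty)$. We have $r>0$, because for small $m$ and all $m'\ge\bar m$,
$$T_m(m')\le m'\hat S_{t+1}(m)\le m'S_t(\bar m)\le H_t(m').$$

We claim that $T_r$ touches $H_t$ at some point $b\ge\rho$.

If $r=\bar m$, then $H_t-T_r$ is nonnegative and concave on $[\bar m,\rho]$, and it starts at zero with nonpositive slope. So it vanishes there, and we take $b=\rho$.

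If $r<\bar m$, each $T_m$ with $m\in(r,\bar m]$ exceeds $H_t$ somewhere in $[\bar m,\infty)$. These points are bounded, by superlinearity. Letting $m\downarrow r$ and using lower semicontinuity gives a touching point $b\ge\bar m$. The function $H_t-T_r$ is positive at $\bar m$, and it is nonnegative and concave on $[\bar m,\rho]$. So it is positive on $[\bar m,\rho)$, and $b\ge\rho$.

Thus the convex envelope equals $H_t$ on $[0,r]$ and $T_r$ on $[r,b]$. By (7), the formula for $S_{t+1}$ holds with $r_{t+1}=r$. Inequality (8) is $T_r(\rho)\le H_t(\rho)$. $\square$

**PROOF OF THEOREM 5.1.**

*Step 1. If $r_{t_1}<\rho$ for some $t_1$, then (N) holds.* By (8),
$$s_{t+1}\le\frac{s_t}{1-r_{t+1}/\rho}\quad\text{for }t\ge t_1.\tag{9}$$
It suffices to show that $r_t$ decays geometrically. Then $s^*=\sup_ts_t$ is finite and $w_t(s^*)\ge\rho$ for all $t$, which gives (N) with $m^*=\rho$. There are three cases.

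If some $A_i$ is negative, Lemma 5.2(ii) gives the decay. It also shows that $t_1$ exists in this case.

Suppose that all $A_i\ge0$ and that $\hat S$ is a polynomial of degree $n$. Then $s_{t+1}\ge2\hat S_t(r_{t+1})$, and for $t\ge t_1$ inequality (8) gives
$$\Big(\frac{r_t}{r_{t+1}}\Big)^n\ge\frac{\hat S_t(r_t)}{\hat S_t(r_{t+1})}\ge2-\frac{r_{t_1}}\rho>1.$$

Suppose that all $A_i\ge0$ and infinitely many are positive. By (9), $s_t=O(\Lambda^t)$ with $\Lambda=(1-r_{t_1}/\rho)^{-1}$. Choose $i$ with $A_i>0$ and $i+1>\Lambda$. Then $A_i(i+1)^tr_t^i\le s_t$ gives the decay.

*Step 2. Proof of (i).* Under (C), Step 1 shows that all $A_i\ge0$ and that $r_t=\rho$ for all $t$. Put $\Psi_t(v)=H_t(\rho e^v)$ for $v\ge0$. The function $H_t$ lies above its envelope and equals it at $\rho$. So (7) gives
$$\Psi_t(v)\ge\Psi_t(0)+\int_0^v\Psi_{t+1}.$$
All terms are nonnegative, and iteration yields
$$\Psi_0(v)\ge\sum_{t\ge0}\frac{v^t}{t!}\sum_iA_i(i+1)^t\rho^{i+1}=\sum_iA_i(\rho e^v)^{i+1}.$$
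This is the claimed inequality for $m\ge\rho$. For $m\le\rho$, it is an equality.

*Step 3. Proof of (ii) and (iii).* Part (iii) and the necessity in (ii) follow from (i). For sufficiency, we use Pringsheim's theorem: a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $R$. Hence $S=\hat S$ on $[0,\infty)$. Each $m\hat S_t(m)$ is convex, so (7) gives $S_t=\hat S_t\ge2^tS$. Therefore $w_M(s)\le f(2^{-M}s)\to0$. $\square$

## 6. Modeling Sequential Entry in the Telecommunication Industry

DeMiguel and Xu apply their model to a new telecommunication service with linear demand and a random intercept. We consider a variant in which $M$ entrants build capacity one after another at unit cost $c>0$, as in the base game.

The price at total supply $Q$ is $(\alpha+\xi+\zeta-Q)_+$. The shock $\xi+\zeta$ is normal with mean zero and fixed variance $\bar v>0$. The part $\xi$, with variance $v=M\tau^2\le\bar v$, is revealed during the entry process. The independent normal remainder $\zeta$ is seen only by the $N\ge0$ incumbents. Incumbent $j$ has a continuous, convex, strictly increasing cost $c_j$, and may have a capacity limit.

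**THEOREM 6.1.** *The following hold for every such set of incumbents.*

*(i) If $v=0$, there are $\alpha^*$ and $m^*>0$ such that, for $\alpha>\alpha^*$, the expected price is at least $c+m^*$ for every $M$ and every pure subgame-perfect equilibrium.*

*(ii) If $vM^3/\log M\to\infty$, then for every $\alpha$ and any Markov equilibria, $\limsup\mu_M\le0$ and the entrants' total expected profit tends to zero.*

**PROOF.** Let $A=\alpha+\xi+\zeta-X$. If $A\le0$, the price is zero. If $A>0$, the equilibrium price $p$ is positive, because otherwise an active incumbent would gain by supplying nothing. Incumbent $j$ is then at its optimum exactly when it supplies the maximizer $q_j(p)$ of $pq-c_j(q)-q^2/2$. This function is continuous and nondecreasing, with $0\le q_j(p)\le p$.

The price is thus the unique solution $R(A)$ of $p+\sum_jq_j(p)=A$. Set $R(A)=0$ for $A\le0$. Then $R$ is nondecreasing and 1-Lipschitz, and $A_+/(N+1)\le R(A)\le A_+$.

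Let $\alpha_0$ solve $\mathbb ER(\alpha_0+\zeta)=c$. Then
$$f(y)=\mathbb ER(\alpha_0+y+\zeta)-c,\qquad s=\alpha-\alpha_0,$$
and Assumption 2.2 holds. Because $c\le\mathbb E(\alpha_0+\sqrt{\bar v}\,Z)_+$, the size $s$ is bounded above uniformly in $v$. Part (ii) follows from Theorem 3.2(i), as each entrant can guarantee zero.

If $v=0$, then $f$ is a nondegenerate normal convolution. So it is real analytic on $\mathbb R$, with $f'>0$. Also $f(y)\ge(\alpha_0+y)/(N+1)-c$. Hence Assumption 2.4 holds and $S(m)=O(m)$. If $\hat S$ were linear, then $f$ would be linear on all of $\mathbb R$, contradicting $f\ge-c$. Theorem 5.1(iii) gives (i). $\square$

For comparison, let $v=0$ and let all $M$ entrants commit at once, as in DeMiguel and Xu. In a pure equilibrium with positive markup $f(z)$, the first-order conditions give $f(z)=x_if'(z)\le x_i$ for each entrant. Hence $f(z)\le s/M$. For large $\alpha$ and $M$, sequential entry without news thus leads to a higher price than simultaneous entry. This reverses the ranking known for regular deterministic demand (Anderson and Engers 1992, Hinnosaar 2024).

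## 7. Conclusion

We have determined the order of normal demand news that makes a long Stackelberg hierarchy competitive uniformly over monotone demand functions with bounded prices. The critical total variance is of order $(\log M)/M^3$. Without news, identical leaders facing an unbounded analytic residual demand become competitive at every market size only if all derivatives of that demand at marginal cost are nonpositive.

Several questions remain open. At the threshold, our bounds $e^{-27\kappa/s}$ and $e^{-\kappa/s}$ differ in the constant. The sharpness result is a worst case, and a fixed smooth demand may need much less news. Theorem 6.1(i) gives no numerical values for $\alpha^*$ and $m^*$, and the persistent markup may be small. Finally, Theorem 3.2 covers any Markov equilibrium with several heterogeneous leaders per date, but we have proved existence only for the base game.
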